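# Termination of thresholded power iteration with application to sparse group principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sparse principal component methods multiply by the sample covariance matrix, threshold, normalize, and repeat until two successive estimates agree. The double-thresholding algorithm for multi-cellular programs is a recent example. We ask for which thresholding rules this loop must stop, and answer the question for all continuous rules with bounded shrinkage: the rule must be the proximal map of a norm. Every other rule fails on an open set of covariance matrices, even when started at the leading eigenvector. In particular, thresholding groups before entries can fail, while the opposite order is safe, and soft thresholding is the only safe continuous scalar rule. For the group-first order, we further show that the iterates rotate forever, with probability tending to one, in a sparse two-spike model at the usual threshold level. Deciding whether a given group-first run stops is PSPACE-hard.

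## 1. Introduction

Single-cell sequencing measures each gene in several cell types of the same subject. A multi-cellular program is a pattern of expression coordinated across these cell types, and it can be modeled as a principal component (PC) with two levels of sparsity. Few genes take part, and each of them acts in only some cell types.

Xu, Lei and Roeder (2026) estimate such components by Sparse Group Principal Component Analysis (SGPCA). Each step of their power iteration soft-thresholds the genes as groups, soft-thresholds the surviving entries, and normalizes. They note that other rules, such as SCAD, may be substituted. Their theory describes the estimate after a number of steps of order $\log n$ in a single-spike model. In practice the loop runs until successive estimates agree, and tuning repeats it on many subsamples over a grid of thresholds.

This raises a question that the statistical theory does not address. Must the loop stop, and does the answer depend on the order or the shape of the two thresholds? We show that it depends on both.

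Our results are as follows. First, a continuous thresholding rule makes the iteration stop for every covariance matrix exactly when it is the proximal map of a norm. Sufficiency is a standard ascent argument, and the converse is our main contribution. It excludes the SGPCA rule, and also every continuous rule that leaves large coefficients unbiased. Second, the SGPCA rule fails under a spiked model with hierarchical sparsity, where the estimate travels back and forth between two programs that are statistically distinguishable. Third, predicting whether it will stop is computationally intractable. Exchanging the two thresholding steps restores termination at no extra cost per iteration.

### 1.1 Other Related Works

Ma (2013) gave statistical guarantees for iterative thresholding with a broad class of scalar rules, including SCAD, after a prescribed number of steps. Ascent properties are known for iterations derived from an objective function (Witten, Tibshirani and Hastie, 2009; Journée et al., 2010; Luss and Teboulle, 2013). Solari (2026) gives recent results for a block $\ell_1$ model. All of these are sufficient conditions, and we know of no earlier converse. The counterexamples of Kumar et al. (2026) for sparse PCA concern accuracy rather than termination.

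A second line of work suggests that any monotone scalar rule should be safe. Such rules correspond to penalties (She, 2009), and symmetric networks whose activation is the gradient of a convex function admit a Lyapunov function (Poljak and Turzík, 1986). The same is true of sparse PCA iterations that normalize the score vector, as in Shen and Huang (2008). We show that this reasoning breaks down when the loading vector is normalized, as it is in Ma (2013) and in SGPCA.

The order of composition is known to matter for proximal maps (Jenatton et al., 2011; Yu, 2013), and some structured shrinkage rules are known not to be proximal (Gribonval and Nikolova, 2020). Those results remove one proof of convergence. They do not produce a run that fails to converge.

### 1.2 Notation and Organization

There are $G$ genes and $T$ cell types, $p=GT$, and $v_g\in\mathbb R^T$ is the block of $v\in\mathbb R^p$ belonging to gene $g$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $e_1,e_2,\dots$ for coordinate vectors. For unit vectors, $d(v,v')=\|vv^\top-v'v'^\top\|_F^2$, so that
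$$\min_\pm\|v\pm v'\|^2\le d(v,v')\le2\min_\pm\|v\pm v'\|^2 .$$
In the plane, $u_\theta=(\cos\theta,\sin\theta)^\top$ and $u_\theta^\perp=(-\sin\theta,\cos\theta)^\top$.

Section 2 defines the iteration, and Section 3 states the results. Section 4 gives an example that can be checked by hand, and Section 5 discusses limitations. Proofs are in Appendices A–C.

## 2. Methodology

### 2.1 Thresholded Power Iteration

A *thresholding rule* is a continuous odd map $\varphi:\mathbb R^T\to\mathbb R^T$ that vanishes near the origin and satisfies $\sup_x\|\varphi(x)-x\|<\infty$. It acts on $\mathbb R^p$ gene by gene. Given a positive semidefinite matrix $S$ and a unit vector $v^{(0)}$, a *run* is the sequence
$$v^{(k+1)}=\frac{\varphi(Sv^{(k)})}{\|\varphi(Sv^{(k)})\|}.\tag{2.1}$$
The stopping criterion is $d(v^{(k+1)},v^{(k)})\le\texttt{tol}$.

Thresholds that are too high can erase the whole vector, which is a different kind of failure. We therefore call a run *proper* if $\inf_k\|\varphi(Sv^{(k)})\|>0$. The rule is *terminating* if, for every $G$ and $S$, every proper run meets the stopping criterion for every $\texttt{tol}>0$.

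### 2.2 Double Thresholding in Two Orders

Let $\texttt{bst}_a(x)=(1-a/\|x\|)_+x$, and let $\texttt{st}_\tau$ be entry-wise soft thresholding. For $a,\tau>0$, the group-first and entry-first rules are
$$\varphi_{\rm GE}=\texttt{st}_\tau\circ\texttt{bst}_a,\qquad \varphi_{\rm EG}=\texttt{bst}_a\circ\texttt{st}_\tau .$$
SGPCA uses $\varphi_{\rm GE}$, with $a=\sqrt T\eta$ in its notation. Both rules are 1-Lipschitz. Both erase every group of norm at most $a$ and every entry of size at most $\tau$.

For a norm $\Omega$, let $\operatorname{prox}_\Omega(x)=\arg\min_y\{\frac12\|y-x\|^2+\Omega(y)\}$. The entry-first rule is the proximal map of the sparse group lasso norm $\Omega(x)=a\|x\|+\tau\|x\|_1$ (Jenatton et al., 2011; Yu, 2013). Every proximal map is a gradient, but for $T\ge2$ the group-first rule is not. Indeed, if $x_1$ is large and $0<x_2<\tau$, then
$$\partial_2(\varphi_{\rm GE})_1=a\,x_1x_2/\|x\|^3\ne0=\partial_1(\varphi_{\rm GE})_2 .\tag{2.2}$$

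## 3. Convergence Property

### 3.1 Main Results

**Theorem 3.1.** *Let $T\ge1$. A thresholding rule $\varphi$ is terminating if and only if $\varphi=\operatorname{prox}_\Omega$ for a norm $\Omega$ on $\mathbb R^T$. More precisely:*

*(a) If $\varphi=\operatorname{prox}_\Omega$, every proper run satisfies $\sum_kd(v^{(k+1)},v^{(k)})<\infty$.*

*(b) Otherwise there are $G$, a rank-two covariance matrix $S_0$ and $\delta>0$ with the following property. If $\|S-S_0\|\le\delta$ and the projection of $v^{(0)}$ on the range of $S_0$ has norm at least $1/2$, then the run is proper and*
$$d(v^{(k+1)},v^{(k)})\ge\delta\qquad\text{for all }k\ge2 .$$

For small $\delta$, the initializations in (b) include the leading eigenvector of $S$. Since the failure holds on an open set, it also occurs for sample covariance matrices with probability tending to one.

**Interpretation.** Two mechanisms are at work. If $\varphi$ is not a gradient, its circulation around an ellipse pushes the estimate steadily around the plane of two PCs. If $\varphi=\nabla\Phi$, there is no circulation, but normalization changes the scale at which the rule is evaluated. The loadings can be arranged so that this change produces a net rotation, unless $\Phi(x)$, $\langle\varphi(x),x\rangle$ and $\|\varphi(x)\|^2$ are linearly dependent. That dependence forces $\varphi$ to be the proximal map of a norm.

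**Corollary 3.1.**

*(i) For $T\ge2$ and all $a,\tau>0$, the rule $\varphi_{\rm GE}$ is not terminating.*

*(ii) The rule $\varphi_{\rm EG}$ is terminating. If $\frac12v^{(0)\top}Sv^{(0)}\ge\sum_g\Omega(v^{(0)}_g)$, its run is proper and stops within $1+2\|S\|/\{(a+\tau)\texttt{tol}\}$ steps.*

*(iii) For $T=1$, soft thresholding is the only terminating rule.*

*(iv) A rule with $\varphi(x)-x\to0$ along some sequence $\|x\|\to\infty$ is not terminating.*

Fan and Li (2001) ask a shrinkage rule to be sparse, continuous and unbiased for large inputs. By (iv), no rule with all three properties is terminating. This covers SCAD, firm thresholding, the garrote and their group versions. Soft thresholding gives up unbiasedness. The next result shows that one may give up continuity instead.

**Proposition 3.1.** *For hard thresholding, $\varphi(x)=x\,1\{|x|>\tau\}$, and positive definite $S$, every run that is defined for all $k$ satisfies $\sum_kd(v^{(k+1)},v^{(k)})<\infty$.*

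**Formal setup for the spiked model.** Fix $T$, $\lambda>0$ and a rule $\varphi$. Write $\varphi_t(x)=t\varphi(x/t)$ for the same rule with its thresholds multiplied by $t$.

**Condition 3.1.** *The observations are $x_i=\lambda_1q_{i1}v_1+\lambda_2q_{i2}v_2+\epsilon_i$, $i\le n$. The scores and noise coordinates are independent, centered, of unit variance and uniformly sub-Gaussian, and the $x_i$ are identically distributed. Moreover $G\ge n$, and*
$$C_0\sqrt{\log G/n}\le t\to0,\qquad\lambda_1^2=\lambda^2+t,\qquad\lambda_2^2=\lambda^2 .$$

**Theorem 3.2.** *Let $\varphi$ be a 1-Lipschitz thresholding rule that is not a gradient, such as $\varphi_{\rm GE}$ with $T\ge2$. Fix $R>0$ and assume Condition 3.1 with $C_0$ sufficiently large. There are constants $c,k_0>0$ and orthonormal $v_1,v_2$, supported on $O(1/t)$ active genes, whose $j$th largest entries and group norms are $O(1/j)$, such that the following holds with probability $1-O(1/G)$.*

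*Let $v^{(0)}$ be any unit vector supported on the active genes and within distance $R\sqrt t$ of $\operatorname{span}(v_1,v_2)$. Then the run with rule $\varphi_t$ and $S=n^{-1}\sum_ix_ix_i^\top$ is proper, and*

*(i) $d(v^{(k+1)},v^{(k)})\ge ct^2$ for all $k\ge k_0$;*

*(ii) $d(v^{(k)},v_1)=O(t)$ for infinitely many $k$, and $d(v^{(k)},v_2)=O(t)$ for infinitely many $k$.*

**Remark 3.1 (Comparison with the SGPCA theory).** The loadings satisfy the hierarchical weak-$\ell_r$ conditions of Xu, Lei and Roeder with $r=1$, and the thresholds may have the order $\sqrt{\log G/n}$. The eigengap $t$ is much larger than $n^{-1/2}$, and in our construction PCA on the two strongest coordinates estimates $v_1$ consistently. Yet the iteration leaves $v_1$ even when started there. This does not contradict their theorem, which concerns one spike and order $\log n$ steps.

The steps in Theorem 3.2 are small, so for large $n$ a fixed tolerance would halt the run, although the run has no limit. The last result concerns runs that a fixed tolerance does not halt.

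**Theorem 3.3.** *Let $T=2$, $a=10$, $\tau=7/2$, and fix $\texttt{tol}\in(0,2)$. Given a rational positive definite $S$ and a rational unit vector $v^{(0)}$, it is PSPACE-hard to decide whether the run with $\varphi_{\rm GE}$ ever meets the stopping criterion.*

## 4. A Two-Gene Example

Take $G=T=2$, $a=10$, $\tau=7/2$, and
$$S=\begin{pmatrix}13&0&12&9\\0&45&9&-40\\12&9&13&0\\9&-40&0&45\end{pmatrix}.$$
This matrix is positive definite, because the sum and the difference of its diagonal and off-diagonal $2\times2$ blocks are positive definite. Starting from $e_1$,
$$Se_1=(13,0,12,9)\ \xrightarrow{\ \texttt{bst}\ }\ (3,0,4,3)\ \xrightarrow{\ \texttt{st}\ }\ (0,0,\tfrac12,0).$$
The next iterate is $e_3$, and by symmetry the one after is $e_1$. Successive estimates are orthogonal forever. All threshold comparisons are strict, so every matrix near $S$ has exactly the same cycle.

The entry $9$ helps its gene through the group threshold and is then erased. It influences the estimate without appearing in it. This one-way influence is the asymmetry in (2.2).

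## 5. Discussion

Among continuous thresholding rules, only the proximal maps of norms guarantee that power iteration stops. For SGPCA the remedy is to threshold entries first and groups second. This keeps the $O(np)$ cost per step and makes each step increase a penalized variance.

Our negative results are constructions, and they do not say how often the failure occurs in expression data. We have not reproved the statistical guarantees of SGPCA for the reversed order. The classification of discontinuous rules is also open, and Proposition 3.1 shows that its answer is different.

## Appendix A: Proof of Theorem 3.1

### A.1 Sufficiency

Extend $\Omega$ to $\mathbb R^p$ by summing over genes, and let $F(v)=\frac12v^\top Sv-\Omega(v)$. For a unit vector $v$, put $x=Sv$, $y=\varphi(x)$ and $N=\|y\|$. Since $x-y\in\partial\Omega(y)$,
$$\langle u,x\rangle-\Omega(u)\le\langle u,y\rangle\quad\text{for all }u,\tag{A.1}$$
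with equality at $v'=y/N$. Convexity of the quadratic term gives
$$F(v')-F(v)\ge\langle v'-v,x\rangle-\Omega(v')+\Omega(v)\ge N-\langle v,y\rangle=\tfrac N2\|v'-v\|^2\ge\tfrac N4d(v',v).\tag{A.2}$$
As $F$ is bounded on the sphere, (a) follows.

### A.2 Two Uniqueness Lemmas

For a vector field $\chi$ on $\mathbb R^T$ and $A\in\mathbb R^{T\times2}$, define the circulation
$$\gamma_\chi(A)=\frac1{2\pi}\int_0^{2\pi}\langle\chi(Au_\theta),Au_\theta^\perp\rangle\,d\theta .$$

**Lemma A.1.** *If $\chi$ is continuous, odd and of at most linear growth, and $\gamma_\chi(A)=0$ for all $A$, then $\chi$ is a gradient.*

*Proof.* First let $T=2$, and let $J$ be rotation by $\pi/2$. Polar coordinates give
$$\int\langle\chi(Az),AJz\rangle e^{-\|z\|^2/2}dz=0 .$$
For invertible $A$ put $H=(AA^\top)^{-1}$, so that $AJA^{-1}=(\det A)JH$. The substitution $x=Az$ shows that $\int\langle\chi,J\nabla\zeta\rangle=0$ for $\zeta=e^{-x^\top Hx/2}$, for every positive definite $H$.

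Differentiating in $H$ at the identity extends this to $\zeta=m(x)e^{-\|x\|^2/2}$ for every monomial $m$ of even degree. For odd degree it holds because $\chi$ is odd. These functions span a dense subspace of the Schwartz space. Hence $\chi$ has zero distributional curl and is a gradient.

For general $T$, let $X(x)=\int_0^1\langle\chi(sx),x\rangle ds$. For any $U\in\mathbb R^{T\times2}$, the planar field $U^\top\chi(Uz)$ satisfies the hypothesis, so it is the gradient of $X(Uz)$. Taking $U=(x,x')$ shows that the derivative of $X$ at $x$ in direction $x'$ is $\langle\chi(x),x'\rangle$. ∎

The next lemma is a simple case of the injectivity of the transform of Cormack (1963).

**Lemma A.2.** *Let $h:\mathbb R^T\to\mathbb R$ be continuous, even, zero near the origin and of at most quadratic growth. Fix an even integer $j$ and set*
$$h_j(\xi)=\frac1{2\pi}\int_0^{2\pi}h(\xi\cos\theta)\cos j\theta\,d\theta .$$
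*If $h_j\equiv0$, then $h\equiv0$.*

*Proof.* For real $w>2$, Fubini's theorem gives
$$0=\int_0^\infty h_j(s\xi)s^{-w-1}ds=\frac2\pi\int_0^{\pi/2}\cos^w\!\theta\,\cos j\theta\,d\theta\cdot\int_0^\infty h(s\xi)s^{-w-1}ds .$$
The first factor is positive for large $w$, since $\cos^w\theta$ concentrates at zero. So the second factor vanishes for all large $w$. Uniqueness of the Laplace transform, in the variable $\log s$, gives $h(s\xi)=0$. ∎

### A.3 Reduction to a Planar Map

For a finite positive measure $\mu$ with compact support in $\mathbb R^{T\times2}$, define
$$f_\mu(z)=\int A^\top\varphi(Az)\,d\mu,\qquad q_\mu(z)=\int\|\varphi(Az)\|^2d\mu,\qquad M(z)=\frac{z+f_\mu(z)}{\sqrt{\|z\|^2+q_\mu(z)}} .$$
Let $\mathcal D=\{z\in\mathbb R^2:\frac12\le\|z\|\le2\}$.

**Lemma A.3.** *Suppose $\|\int A^\top A\,d\mu\|\le1$ and $M(\mathcal D)\subset\operatorname{int}\mathcal D$. Suppose there is a compact $K\subset\mathcal D$ such that*
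$$M(K)\cup M^2(\mathcal D)\subset\operatorname{int}K,\qquad \det(z,M(z))\ne0\ \text{ on }K .$$
*Then the conclusion of Theorem 3.1(b) holds.*

*Proof.* For each integer $L$, choose $A_1,\dots,A_{m(L)}$ in the support of $\mu$ so that $L^{-2}\sum_g\delta_{A_g}\to\mu$ weakly. Stack these blocks under two further $T\times2$ blocks, whose first rows are $(L,0)$ and $(0,L)$ and whose other rows are zero. Call the resulting matrix $B$, and set
$$S_0=BB^\top/L,\qquad z(v)=B^\top v/L .$$
Then $S_0v=Bz(v)$. Since $\varphi(x)-x$ is bounded, uniformly on $\mathcal D$,
$$L^{-2}B^\top\varphi(Bz)\to z+f_\mu(z),\qquad L^{-2}\|\varphi(Bz)\|^2\to\|z\|^2+q_\mu(z).$$
Take $L$ large and then $\|S-S_0\|$ small. Whenever $z(v)\in\mathcal D$, we have $\|\varphi(Sv)\|\ge L/4$, and the next iterate $v'$ has $z(v')$ as close to $M(z(v))$ as we please, uniformly in $v$.

The eigenvalues of $B^\top B/L^2$ lie in $[1,3]$ for large $L$, so the stated initializations have $z(v^{(0)})\in\mathcal D$. By compactness, $z(v^{(1)})\in\mathcal D$, and for all $k\ge2$ the point $z(v^{(k)})$ lies in $K$ with $|\det(z(v^{(k)}),z(v^{(k+1)}))|$ bounded below. Since $z(\cdot)$ is linear, $v^{(k+1)}$ stays a fixed distance from $\pm v^{(k)}$. ∎

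### A.4 Necessity

Assume that the conclusion of (b) fails. We show that $\varphi$ is the proximal map of a norm. Both measures constructed below have mass $O(\varepsilon)$ and support in a fixed compact set. Hence $\|M(z)\|=1+O(\varepsilon)$ on $\mathcal D$, and the first two hypotheses of Lemma A.3 hold for small $\varepsilon$.

**Step 1: $\varphi$ is a gradient.** If not, Lemma A.1 gives $A$ with $\gamma_\varphi(A)\ne0$. By continuity, $\gamma_\varphi(rA)\ne0$ for $|r-1|\le\delta_0$, for some $\delta_0\in(0,\frac12)$. Let $\mu$ be $\varepsilon$ times the law of $AO$, where $O$ is a uniform rotation. Then
$$\langle f_\mu(ru_\theta),u_\theta^\perp\rangle=\varepsilon\gamma_\varphi(rA)/r .$$
For small $\varepsilon$, Lemma A.3 applies with $K=\{|\|z\|-1|\le\delta_0\}$, a contradiction.

So $\varphi=\nabla\Phi$ with $\Phi(0)=0$. Put $P(x)=\langle\varphi(x),x\rangle$ and $Q(x)=\|\varphi(x)\|^2$.

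**Step 2: $\Phi,P,Q$ are linearly dependent.** Suppose they are independent. By Lemma A.2, for each even $j$ the vectors $(\Phi_j(\xi),P_j(\xi),Q_j(\xi))$, $\xi\in\mathbb R^T$, span $\mathbb R^3$.

Consider measures $\nu$ that are finite sums of images of $w(\alpha)\,d\alpha/2\pi$ under maps $\alpha\mapsto\xi u_\alpha^\top$, where each $w$ is a trigonometric polynomial. We have $f_\nu=\nabla\psi_\nu$ with $\psi_\nu(z)=\int\Phi(Az)d\nu$, and we write $\psi_\nu$ in polar coordinates $(r,\theta)$. On the unit circle, its radial derivative is $p_\nu(\theta)=\int P(Au_\theta)d\nu$. For $h\in\{\Phi,P,Q\}$,
$$\frac1{2\pi}\int_0^{2\pi}h\big(r\xi\cos(\theta-\alpha)\big)\cos(j\alpha-\beta)\,d\alpha=h_j(r\xi)\cos(j\theta-\beta).\tag{A.3}$$
By the spanning property, the restrictions of $\psi_\nu,p_\nu,q_\nu$ to the unit circle can be any three trigonometric polynomials with nonzero even frequencies. Adding constants to the weights $w$ makes $\nu$ positive, and changes these three functions only by constants.

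Choose a positive $\nu_0$ for which $\psi_{\nu_0}(1,\cdot)$ is constant and the other two restrictions are
$$p(\theta)=c_1+\cos2\theta,\qquad q(\theta)=c_2+2\sin2\theta .$$
Put $\varrho=p-q/2=c_3+\cos2\theta-\sin2\theta$. Then
$$1-\varrho\,p'=2c_3\sin2\theta+\sin4\theta+\cos4\theta .$$
This has no constant term, so there is a positive $\nu_1$ with $\partial_\theta\psi_{\nu_1}(1,\theta)=1-\varrho p'$. Set
$$\mu=\varepsilon\nu_0+\varepsilon^2\nu_1,\qquad K=\{ru_\theta:|r-1-\varepsilon\varrho(\theta)|\le\varepsilon/4\}.$$

By (A.3), each $\psi_\nu$ is a trigonometric polynomial in $\theta$ whose coefficients are $C^1$ in $r$. Therefore, uniformly for $z=ru_\theta$ with $r=1+O(\varepsilon)$,
$$\begin{aligned}
\langle z+f_\mu(z),u_\theta^\perp\rangle&=\varepsilon^2\Big[1+\Big(\frac{r-1}\varepsilon-\varrho\Big)p'+o(1)\Big],\\
\langle z+f_\mu(z),u_\theta\rangle&=r+\varepsilon p+o(\varepsilon),\\
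\sqrt{\|z\|^2+q_\mu(z)}&=r+\varepsilon q/2+o(\varepsilon).
\end{aligned}$$
So $M(z)$ has angle $\theta'=\theta+O(\varepsilon^2)$ and radius $1+\varepsilon\varrho(\theta')+o(\varepsilon)$. It follows that $M(K)$ and $M^2(\mathcal D)$ lie in $\operatorname{int}K$. On $K$, the bracket is at least $\frac12-o(1)$, because $|p'|\le2$. Lemma A.3 applies, a contradiction.

**Step 3: $Q=2\Phi$.** By Step 2, $\alpha_1\Phi+\alpha_2P+\alpha_3Q=0$ with coefficients not all zero. Suppose $\alpha_2\ne0$, and scale so that $\alpha_2=1$. Let $s_0\in(0,\infty)$ be the radius of the largest centered ball on which $\varphi$ vanishes.

For $C,\delta>0$, maximize $e^{-C\|x\|}|\Phi(x)|$ over $\|x\|\le s_0+\delta$. The maximum is positive, so a maximizer $x$ has $\|x\|>s_0$. The first-order conditions show that $\varphi(x)$ is parallel to $x$ and that $\|\varphi(x)\|\ge C|\Phi(x)|>0$. Thus $|P(x)|\ge s_0\|\varphi(x)\|$. Dividing the linear relation by $\|\varphi(x)\|$ gives
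$$s_0\le|\alpha_1|/C+|\alpha_3|\sup_{\|x\|\le s_0+\delta}\|\varphi(x)\| .$$
This is false for large $C$ and small $\delta$, so $\alpha_2=0$. As $\|x\|\to\infty$, we have $\Phi\sim\|x\|^2/2$ and $Q\sim\|x\|^2$. The relation must therefore be $Q=2\Phi$.

**Step 4: identification of $\varphi$.** The set $\mathcal C=\{\Phi=0\}=\{\varphi=0\}$ is compact and symmetric, and contains a neighborhood of the origin. Outside $\mathcal C$, the function $D=\sqrt{2\Phi}$ is $C^1$ with $\|\nabla D\|=1$. Integrating along a shortest segment to $\mathcal C$ gives $D\le\operatorname{dist}(\cdot,\mathcal C)$. A solution of $\dot x=-\nabla D(x)$, which exists by Peano's theorem, moves at unit speed and reaches $\mathcal C$ in time $D$. Hence $\Phi=\frac12\operatorname{dist}^2(\cdot,\mathcal C)$.

If $c$ is a point of $\mathcal C$ nearest to $x$, then $\frac12\|\cdot-c\|^2-\Phi$ is nonnegative and vanishes at $x$. So $\varphi(x)=x-c$, and nearest points are unique. By the Motzkin–Bunt theorem, a closed subset of Euclidean space with unique nearest points is convex (Borwein and Lewis, 2006, Section 9.2). The support function $\Omega$ of $\mathcal C$ is then a norm. By Moreau's decomposition, $\operatorname{prox}_\Omega$ is the identity minus the projection on $\mathcal C$, which is $\varphi$.

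Finally, a run in (b), restarted at $v^{(2)}$, never meets a tolerance below $\delta$. So a rule satisfying (b) is not terminating. ∎

### A.5 Proof of Corollary 3.1

Part (i) follows from (2.2), and (iii) holds because every norm on $\mathbb R$ is a multiple of $|x|$.

For (ii), taking $u=v$ in (A.1) gives $N\ge2F(v)+\Omega(v)$. This is at least $a+\tau$ when $F(v)\ge0$, a condition that (A.2) preserves. Since $F\le\|S\|/2$, summing (A.2) gives $\sum_kd(v^{(k+1)},v^{(k)})\le2\|S\|/(a+\tau)$.

For (iv), when $x$ is large, $x-\operatorname{prox}_\Omega(x)$ lies on the boundary of the dual unit ball, so it is bounded away from zero. ∎

## Appendix B: Proof of Theorem 3.2

Let $\Lambda=1+\lambda^2$ and $b=\sup_x\|\varphi(x)-x\|$. Let $\varphi$ vanish on the ball of radius $s_0$.

**The effective rule.** For $\xi\in\mathbb R^T$, let $\chi(\xi)$ be the unique solution of
$$\Lambda\chi=\varphi(\chi+\lambda^2\xi).$$
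It exists by contraction, and $\chi$ is odd and 1-Lipschitz. Given $x$, the point $\xi=(x-\varphi(x)/\Lambda)/\lambda^2$ satisfies $\chi(\xi)=\varphi(x)/\Lambda$ and $x=\chi(\xi)+\lambda^2\xi$. Along corresponding closed Lipschitz curves,
$$\oint\varphi\cdot dx=\Lambda\oint\chi\cdot(d\chi+\lambda^2d\xi)=\Lambda\lambda^2\oint\chi\cdot d\xi .$$
So $\chi$ is not a gradient. By Lemma A.1, after reversing orientation if necessary, there is $A$ with $\gamma:=\gamma_\chi(A)>0$.

**The loadings.** Set
$$m_0=\frac{8(1+b)}{\lambda^2\gamma},\qquad m=\lceil m_0/t\rceil,\qquad\varepsilon=mt^2\sim m_0t,\qquad\kappa=\varepsilon\|A\|_F^2/2 .$$
The active genes are two anchor genes and $m$ tail genes. Let $\mathcal A$ be the set of their coordinates, and let $H$ consist of the first coordinate of each anchor gene.

Define $V=(v_1,v_2)$ to equal $\sqrt{1-\kappa}\,I_2$ on $H$ and $tAO_g$ on tail gene $g$, where $O_g$ is rotation by $2\pi g/m$. All other rows are zero. Write $W$ for the rows of $V$ in $\mathcal A\setminus H$. For $m\ge3$ we have $W^\top W=\kappa I_2$, so $v_1$ and $v_2$ are orthonormal. Each has one entry near 1 and $O(1/t)$ entries of size $O(t)$, which gives the stated sparsity. The covariance is $\Sigma=I+V\operatorname{diag}(\lambda^2+t,\lambda^2)V^\top$.

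**The sampling error.** Let $E=S-\Sigma$. For an index set $I$ and $|I|+u\le n$, sub-Gaussian covariance concentration gives
$$\|E_{II}\|\le C\sqrt{(|I|+u)/n}$$
with probability at least $1-2e^{-u}$ (Vershynin, 2018, Section 4.7). Apply this with $u=2\log G$ to the sets $H\cup g$ and $\mathcal A\cup g$, for each inactive gene $g$. Note that $m/(n\varepsilon)=1/(nt^2)\to0$. For large $C_0$, with probability $1-O(1/G)$, uniformly in $g$,
$$\|E_{HH}\|\le t,\qquad\|E_{gH}\|\le s_0t/2,\qquad\|E_{\mathcal A\mathcal A}\|+\|E_{g\mathcal A}\|=o(\sqrt\varepsilon).\tag{B.1}$$
The rest of the proof is deterministic on this event.

**One step.** Write a unit vector supported on $\mathcal A$ as $v=(h,w)$, where $h=\|h\|u_\theta$ is its part on $H$. Let $w^*(\theta)$ equal $t\chi(AO_gu_\theta)$ on tail gene $g$ and zero elsewhere. Then
$$\|w^*(\theta)\|\le\sqrt\kappa,\qquad\|w^*(\theta)-w^*(\theta')\|\le\sqrt\kappa\,|\theta-\theta'| .$$
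Define the tracking error $\Delta(v)=\|w-w^*(\theta)\|/\sqrt\varepsilon$. Every permitted initialization has $\Delta\le R_0$ for a constant $R_0>0$. The following estimates are uniform over $v$ with $\Delta(v)\le R_0$. For such $v$ we have $\|w\|=O(\sqrt\varepsilon)$ and $\|h\|=1-O(\varepsilon)$. Put $y=\varphi_t(Sv)$.

For an inactive gene, (B.1) gives $\|(Sv)_g\|\le s_0t/2+o(\varepsilon)<s_0t$. Thus $y$ is supported on $\mathcal A$.

On $H$, use $V^\top v=\sqrt{1-\kappa}\,h+W^\top w$ and $\|W^\top w\|=O(\varepsilon)$ to obtain
$$y_H=(\Lambda-\lambda^2\kappa)h+\lambda^2W^\top w+\zeta,\qquad\|\zeta\|\le2(1+b)t+o(t).\tag{B.2}$$
The eigengap and $E_{HH}$ each contribute at most $t$ to $\zeta$, and thresholding contributes at most $2bt$.

On $\mathcal A\setminus H$, the vector $Sv$ equals $w+\lambda^2Wu_\theta+o(\sqrt\varepsilon)$. Let $\Psi$ act as $\varphi_t$ on the tail genes and as the identity on the remaining coordinates of the anchor genes. It is 1-Lipschitz, and
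$$y_{\mathcal A\setminus H}=\Psi(w+\lambda^2Wu_\theta)+o(\sqrt\varepsilon).$$
In particular $\|y\|=\Lambda+O(\varepsilon)$, and by (B.2) the angle $\theta$ changes by $O(\varepsilon)$. The definition of $\chi$ gives $\Psi(w^*+\lambda^2Wu_\theta)=\Lambda w^*$. Hence the next iterate satisfies
$$\Delta(v')\le\Delta(v)/\Lambda+o(1).$$
For large $n$, the bound $\Delta\le R_0$ is therefore preserved forever, the run is proper, and $\Delta(v^{(k)})\le R_0\Lambda^{-k}+o(1)$ uniformly in $k$.

**The rotation.** The quantity $\langle Wu_\theta^\perp,w^*(\theta)\rangle/\varepsilon$ is a Riemann sum for $\gamma$, and converges to it uniformly in $\theta$. By (B.2) and the choice of $m_0$,
$$\left|\frac{\langle y_H,u_\theta^\perp\rangle}{\lambda^2\varepsilon}-\gamma\right|\le\|A\|_F\,\Delta(v)+\frac\gamma4+o(1).$$
After a constant number $k_0$ of steps, the right side is at most $\gamma/2$. From then on, every step increases $\theta$ by an amount between two positive multiples of $t$. This proves (i).

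The angle thus increases without bound in steps of size $O(t)$, and $\|v^{(k)}-Vu_{\theta_k}\|=O(\sqrt t)$ throughout. It passes within $O(t)$ of $0$ and of $\pi/2$, modulo $2\pi$, infinitely often. This proves (ii). ∎

## Appendix C: Remaining Proofs

**Proof of Proposition 3.1.** Let $v,v'$ be successive iterates with support sizes $s,s'$. Put $f=v^\top Sv$, $f'=v'^\top Sv'$ and $N=v'^\top Sv$. The support of $v'$ maximizes $\|(Sv)_I\|^2-\tau^2|I|$ over index sets $I$, so
$$N^2-\tau^2s'\ge f^2-\tau^2s .$$
Let $\sigma>0$ be the least eigenvalue of $S$. Comparing Gram determinants gives $ff'-N^2\ge\sigma^2d(v,v')/2$. Together with $f^2+f'^2\ge2ff'$, these inequalities yield
$$f'^2-2\tau^2s'\ge f^2-2\tau^2s+\sigma^2d(v,v').$$
The quantity $f^2-2\tau^2s$ is bounded, so the distances are summable. ∎

**Proof of Theorem 3.3.** Consider a Boolean circuit that maps strings to strings of the same length, together with a starting string. Deciding whether repeated application ever gives a string with first bit 1 is PSPACE-hard, since the circuit can perform one step of a polynomial-space machine.

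Pad the circuit into at least two layers, each with exactly $\ell^2$ two-input gates reading from the preceding layer. The last layer consists of copy gates and feeds the first. Give each gate four genes, one for each pair of input values. The *value* of a gene is the output of its gate on that pair.

A state of one layer is encoded by a unit vector. For each gate of that layer, the gene matching the gate's inputs has entry $1/\ell$ in cell type 1. All other entries are zero. Let $v^{(0)}$ encode the starting string in the last layer.

Order the coordinates by cell type, so that $S$ has blocks $S^{11},S^{21},S^{22}$. On the gate genes, define the first two blocks as follows.

- $S^{11}=(12/\ell)\mathbf 1\mathbf 1^\top+I$.
- $S^{21}_{gg'}$ is $9\ell/2$ times the number of inputs of $g$ that come from the gate of $g'$ and require the value of $g'$.

If $v$ encodes a layer, a gene in the next layer receives $(12,9)$ when both of its inputs match, and $(12,9/2)$ or $(12,0)$ otherwise. Every other gene receives $(x,0)$ with $12\le x\le13$. The rule $\varphi_{\rm GE}$ sends $(12,9)$ to $(\frac12,0)$ and all the other vectors to zero. So the next iterate encodes the next layer exactly, and is orthogonal to $v$.

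Add one more gene. Its first coordinate has variance 1 and is uncorrelated with all others. Denote its second coordinate by $*$. Give $*$ covariance $20\ell^2$ with the first coordinate of each value-1 gene of the gate that holds the first bit in the last layer, and covariance zero with all other coordinates.

Let $S^{22}$ be diagonal, with entry $L'\ge L$ at $*$ and $L>\|S^{21}\|^2$ elsewhere. Since $S^{11}\succeq I$, the Schur complement shows that $S$ is positive definite. The block $S^{22}$ has no effect while the iterates encode layers.

If the first bit is never 1, successive iterates are at distance 2 forever. If it becomes 1, coordinate $*$ receives $20\ell$ and is thresholded to $20\ell-27/2$. The rest of the thresholded vector has norm $\ell/2$, so the next iterate has $v_*\ge1/2$.

Whenever $v_*\ge1/2$, we have $\varphi_{\rm GE}(Sv)=L'v_*e_*+\zeta$, where $\|\zeta\|$ is bounded by a polynomial in the circuit size that does not depend on $L'$. For a polynomially large $L'$, the next two iterates are close enough to $e_*$ to meet the criterion. The run therefore stops if and only if the first bit becomes 1. ∎
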